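# Free compressions of non-normal random variables: stable laws and their Brown measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit laws of normalized free compressions of tuples of operators affiliated with a tracial $W^*$-probability space. No moments, normality or $R$-diagonality are assumed. Up to translation, the stable laws of index $\alpha<2$ are classified by tuples in Haagerup $L^\alpha$-spaces, and algebras of type III occur. We find the domains of attraction of these laws. For a single operator, the Brown measures converge as well. Conversely, if the whole rescaled family of Brown measures of the compressions has a non-degenerate limit, then this limit comes from a stable law. For $\alpha<2$, attraction in this sense is equivalent to the regular variation of one function of three real variables.

## 1 Introduction

Let $\widetilde{\mathcal A}$ be the algebra of operators affiliated with a tracial $W^*$-probability space $(\mathcal A,\varphi)$, and let $x=(x_1,\dots,x_d)\in\widetilde{\mathcal A}^d$. Take a projection $P_s$ of trace $1/s$ that is free from $x$, and put $x^{\boxplus s}=sP_sxP_s$, viewed in the corner with trace $s\varphi$. For integer $s$, this tuple is distributed as the sum of $s$ free copies of $x$. Our subject is the behavior, as $s\to\infty$, of
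$$y_s=\frac{x^{\boxplus s}-m_s}{a_s},\qquad a_s>0,\quad m_s\in\mathbb C^d. \tag{1.1}$$

For one self-adjoint variable, the limits and their domains of attraction were found by Bercovici, Voiculescu and Pata [5, 6]. The $R$-diagonal case was treated by Kösters and Tikhomirov [19], by Campbell, O'Rourke and Renfrew [10], and, for unbounded compressions, by Kargin [17]; see also [18]. There the stable Brown measures are the dilates of the rotation-invariant measures $\mu_\beta$, $\beta\ge0$, which give mass $t$ to the disc of radius $t^{1/2}(1-t)^{-\beta/2}$. Both theories reduce to measures on the real line. For non-commuting tuples, limit theorems are known under moment or boundedness assumptions [22, Lecture 13], [3], which exclude the stable laws of index $\alpha<2$.

Since moments are unavailable, we use the bounded coordinates
$$p(x)=xx^*(1+xx^*)^{-1},\qquad q(x)=x^*x(1+x^*x)^{-1},\qquad c(x)=x(1+x^*x)^{-1}.$$
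Let $\mathcal P$ be the $*$-algebra of non-commutative polynomials without constant term in symbols $p_j,q_j,c_j,c_j^*$, $j\le d$. We evaluate $f\in\mathcal P$ at a tuple by substituting $p(x_j)$ for $p_j$, and so on. Let $\mathcal P_0$ be the span of all monomials other than the $c_j$ and $c_j^*$. The *law* of $x$ is the functional $f\mapsto\varphi(f(x))$. It determines $(W^*(x),\varphi,x)$ up to isomorphism. We write $\sim$ for equality of laws and $\Rightarrow$ for their pointwise convergence. A non-scalar tuple $y$ is *stable* if for each $s\ge1$ there are $a>0$ and $m\in\mathbb C^d$ with $y^{\boxplus s}\sim ay+m$.

A tuple is *elliptic* if its real and imaginary parts form a centered semicircular family, with any covariance. The other stable laws come from Haagerup's $L^\alpha$-spaces [14]. A von Neumann algebra $M$ has a *core* $N$, its crossed product by a modular group. The core carries a trace $\tau$ and a dual action $\theta$, with $\tau\circ\theta_u=e^{-u}\tau$ and $N^\theta=M$. The space $L^\alpha(M)$ consists of the $\tau$-measurable operators $T$ with $\theta_u(T)=e^{-u/\alpha}T$. For $0<\alpha<2$ and $T\in L^\alpha(M)^d$, Theorem 1.4 below produces a tuple $Z(T)$ in a tracial probability space. Its law is given explicitly by (3.1) and (3.3). We call $T$ *generating* if $\{f(T):f\in\mathcal P\}$ is weakly dense in $N$.

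**Theorem 1.1.**

(A) *The non-scalar limits in law of (1.1) are exactly the stable tuples. Up to translation, they are the non-zero elliptic tuples and the tuples $Z(T)$, where $0<\alpha<2$, $M$ is a von Neumann algebra, and $0\ne T\in L^\alpha(M)^d$.*

(B) *One can take $T$ generating. The law then determines $\alpha$, and it determines $(N,\tau,M,T)$ up to isomorphism. For each $\alpha\in(0,2)$, every properly infinite $M$ with separable predual occurs, already for $d=1$.*

(C) *Fix $x$, $(a_s)$, and $T$ as in (A). There are $m_s$ with $y_s\Rightarrow Z(T)$ if and only if*
$$s\,\varphi(f(x/a_s))\to\tau(f(T))\qquad\text{for all }f\in\mathcal P_0 .$$

The pair $(M,T)$ takes the place of the spectral measure of a classical stable vector. Thus every type III factor with separable predual appears as an invariant of a limit theorem in tracial free probability.

Now let $d=1$. We show in Proposition 3.3 that $x^{\boxplus s}$, $s\ge3$, has a Brown measure even when $x$ has no logarithmic moment. Say that $y_s$ *converges in the Brown sense* if, for every $t\ge1$, the Brown measure $\mu_{y_s^{\boxplus t}}$ converges weakly to a probability measure. The convergence is *to $y$* if the limits are the measures $\mu_{y^{\boxplus t}}$. On the half-space $\mathbb U=\mathbb C\times(0,\infty)$ define
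$$K_x(\zeta,v)=\varphi\big(x\,(|x-\zeta|^2+v^2)^{-1}x^*\big),$$
and define $K_T$ in the same way, using $\tau$.

**Theorem 1.2.** *Let $x\in\widetilde{\mathcal A}$.*

(A) *If $y_s\Rightarrow y$, then $y_s$ converges to $y$ in the Brown sense.*

(B) *If $y_s$ converges in the Brown sense and the limits are not all point masses, then it converges in the Brown sense to a stable variable.*

(C) *Let $0<\alpha<2$ and $0\ne T\in L^\alpha(M)$, and fix $(a_s)$. There are $m_s$ for which $y_s$ converges to $Z(T)$ in the Brown sense if and only if $sK_x(a_sw)\to K_T(w)$ for all $w\in\mathbb U$. For $x\neq0$, such $M$, $T$ and $(a_s)$ exist if and only if $K_x(Rw)/K_x(0,R)$ converges for every $w\in\mathbb U$ as $R\to\infty$, with limit $v^{-\alpha}$ at $w=(0,v)$.*

If $m_s=0$ and $a_s$ is regularly varying, it is enough in (B) that $\mu_{y_s}$ converge to a probability measure other than a point mass, because $y_s^{\boxplus t}\sim(a_{st}/a_s)y_{st}$. In particular, suppose that $x$ has a logarithmic moment, that $\mu_x$ is not a point mass, and that $\mu_{x^{\boxplus s}}$ is $\mu_x$ dilated by a fixed power of $s$. Then $\mu_x$ is the Brown measure of a variable listed in Theorem 1.1. We do not know whether convergence of $\mu_{y_s}$ alone suffices for arbitrary normalizations.

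For $\beta>0$ the measures $\mu_\beta$ attract only those operators whose large singular values have asymptotically orthogonal left and right singular spaces.

**Corollary 1.3.** *Let $\beta>0$ and $\alpha=2/(1+\beta)$, and let $z_\beta$ be $R$-diagonal with Brown measure $\mu_\beta$. For $x\in\widetilde{\mathcal A}$ the following are equivalent:*

(a) *$y_s\Rightarrow z_\beta$ for some $a_s,m_s$;*

(b) *$y_s$ converges to $z_\beta$ in the Brown sense for some $a_s,m_s$;*

(c) *the tail $\varphi(|x|>R)$ is regularly varying of index $-\alpha$, and $\varphi\big(p(x/R)\,q(x/R)\big)=o\big(\varphi(|x|>R)\big)$.*

The proofs rest on two further theorems. The first is a limit theorem with a Lévy–Khintchine formula. A *Lévy tuple* is a tuple $T$ of closed densely defined operators affiliated with a semifinite algebra $(N,\tau)$, such that $\tau(q(T_j))<\infty$ for all $j$. Tuples in $L^\alpha(M)$, $\alpha<2$, qualify, since $\tau(|T_j|>R)$ is a multiple of $R^{-\alpha}$.

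**Theorem 1.4.** *Let $x_n$ be $d$-tuples and let $s_n\to\infty$. Then $x_n^{\boxplus s_n}$ converges in law if and only if $\Lambda(f)=\lim_n s_n\varphi(f(x_n))$ exists for all $f\in\mathcal P$ and*
$$\lim_{R\to\infty}\limsup_n\, s_n\varphi(|x_{n,j}|>R)=0,\qquad j\le d. \tag{1.2}$$
*The limit laws are exactly the freely infinitely divisible laws, and the limit law and $\Lambda$ determine each other. The functionals that occur are the Hermitian functionals of the form*
$$\Lambda(c_j)=\xi_j,\qquad \Lambda(f)=\lim_{\varepsilon\to0}\varepsilon^{-2}\varphi(f(\varepsilon S))+\tau(f(T))\quad(f\in\mathcal P_0), \tag{1.3}$$
*where $\xi\in\mathbb C^d$, $S$ is elliptic, and $T$ is a Lévy tuple. One can take $T$ generating (allowing $N=0$). Then $\xi$, the law of $S$, and $(N,\tau,T)$ are unique up to isomorphism.*

We write $Z(T)$ for the limit with $\xi=0$ and $S=0$. The second theorem identifies the information carried by the Brown measures.

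**Theorem 1.5.** *For $x,\tilde x\in\widetilde{\mathcal A}$, one has $\mu_{x^{\boxplus s}}=\mu_{\tilde x^{\boxplus s}}$ for all large $s$ if and only if $|x-\zeta|\sim|\tilde x-\zeta|$ for all $\zeta\in\mathbb C$.*

The convergence criterion in Theorem 1.4 follows the plan of [5], with matrix-valued transforms as in [3, 4]. For convolution of unbounded operator-valued variables, see [24]. The splitting of a degenerate Hilbert algebra into semicircular and jump parts was used by Yang [26] for families with moments. Stable-type constructions over non-commutative $L^p$-spaces appear in Junge's embedding theorem [16]. Theorem 1.5 comes from a maximum principle for a Hamilton–Jacobi equation. Such equations were introduced for Brown measures in [12], and the self-adjoint compression flow is studied in [23].

Section 2 sets up the transforms. Section 3 contains the proofs and an explicit family of stable Brown measures supported on strips.

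## 2 Preliminaries and Notation

### Basic notions

We write $\varphi(|x|>R)$ for the trace of the corresponding spectral projection. A family is *tight* if these traces tend to $0$ uniformly as $R\to\infty$. If $x\in\widetilde{\mathcal A}$ is not a scalar, there is $\delta>0$ such that
$$\varphi(|x-\zeta|>\delta)\ge\delta\qquad\text{for all }\zeta\in\mathbb C, \tag{2.1}$$
because otherwise $x$ would be a limit in measure of scalars.

The *Hermitization* of a tuple and its bounded transform are
$$\mathbf x=\bigoplus_j\begin{pmatrix}0&x_j\\x_j^*&0\end{pmatrix},\qquad r(x)=\mathbf x(i-\mathbf x)^{-1}=-\bigoplus_j\begin{pmatrix}p(x_j)&ic(x_j)\\ic(x_j)^*&q(x_j)\end{pmatrix}.$$
Likewise, $\boldsymbol\xi$ is the Hermitization of $\xi\in\mathbb C^d$.

**Lemma 2.1.** *Let $\pi$ be a $*$-representation of $\mathcal P$ by bounded operators that annihilates every $f$ vanishing on all random variables. Suppose that $1$ is not an eigenvalue of any $\pi(p_j)$ or $\pi(q_j)$. Then $\pi(f)=f(T)$ for a tuple $T$ of closed densely defined operators affiliated with $\pi(\mathcal P)''$.*

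*Proof.* Take $d=1$, and form $r$ from $\pi(p),\pi(q),\pi(c)$. The operator $u=1+2r$ is unitary, since this holds for random variables. Conjugation by $\sigma=\operatorname{diag}(1,-1)$ sends $u$ to $u^*$, and $-1$ is not an eigenvalue of $u$. Hence $u=(i+\mathbf T)(i-\mathbf T)^{-1}$ for a self-adjoint $\mathbf T$ with $\sigma\mathbf T\sigma=-\mathbf T$. Such an operator is a Hermitization. ∎

Applying the lemma to the GNS representation of a limiting trace, we see that every tight sequence has a subsequence converging in law.

### Matrix-valued transforms

Let $\mathbb H_l=\{w\in M_{2dl}(\mathbb C):\operatorname{Im}w>0\}$ and $E=\mathrm{id}\otimes\varphi$. We write $\mathbf x$ also for $1_l\otimes\mathbf x$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the normalized trace $\operatorname{tr}\otimes\varphi$. For $w\in\mathbb H_l$ put
$$\rho_w=(w-\mathbf x)^{-1},\qquad G_x(w)=E\rho_w,\qquad F_x(w)=G_x(w)^{-1},$$
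$$h_x(w)=F_x(w)-w,\qquad J_x(w)=wG_x(w)w-w.$$
The inverse exists because $\operatorname{Im}G_x<0$. Convergence of such functions always means locally uniform convergence, on every $\mathbb H_l$ unless another domain is named.

The operators $\mathbf x\rho_w$ and $\rho_w\mathbf x$ are bounded, and the resolvent identity gives
$$J_x(w)-J_x(w')=-E\big[\mathbf x\rho_w\,(w-w')\,\rho_{w'}\mathbf x\big], \tag{2.2}$$
$$h_x(w)-h_x(w')=E\big[(F_x(w)\rho_w-1)(w-w')(\rho_{w'}F_x(w')-1)\big]. \tag{2.3}$$
Both identities also hold for $w'=w^*$. In particular, $\operatorname{Im}h_x\ge0$. Put
$$k_x(v)=(\operatorname{tr}\otimes\varphi)\frac{\mathbf x^2}{v^2+\mathbf x^2}=-\frac{\operatorname{tr}\operatorname{Im}J_x(iv)}{v}.$$
Since $\mathbf x\rho_{w'}=\mathbf x\rho_w(1+(w-w')\rho_{w'})$,
$$\|\mathbf x\rho_{w'}\|_2\le\big(1+\|w-w'\|\,\|(\operatorname{Im}w')^{-1}\|\big)\|\mathbf x\rho_w\|_2, \tag{2.4}$$
and the same is true for $\rho_w\mathbf x$. Hence, for $w$ in a compact set and with constants independent of $x$,
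$$\|J_x(w)-J_x(i)\|\le Ck_x(1)\le C'\|\operatorname{Im}J_x(w)\|. \tag{2.5}$$
In particular, $\|J_x(w)\|$ and $\|J_x(i)\|$ are comparable. The matrix $\operatorname{Re}J_x(i)$ is the Hermitization of $\varphi(c(x))$. Finally, $F_x=w(w+J_x)^{-1}w$. So on compact sets, as soon as one of $h_x,J_x$ is small, their norms are comparable and
$$h_x+J_x=O(\|J_x\|^2). \tag{2.6}$$

**Lemma 2.2.** *Let $s_n\ge1$. The numbers $s_n\varphi(f(x_n))$ converge for all $f\in\mathcal P$ if and only if $s_nJ_{x_n}$ converges. They converge for all $f\in\mathcal P_0$ if and only if $s_n(J_{x_n}-\operatorname{Re}J_{x_n}(i))$ converges. In both cases the two limits determine each other.*

*Proof.* With $r=r(x)$ and $\rho_i=-i(1+r)$, we have, for $\|a\|<1$,
$$J_x(i+a)=iE[r]+\sum_{m\ge1}(-1)^mE\big[ra(\rho_ia)^{m-1}r\big].$$
So the Taylor coefficients are linear expressions in the law. Conversely, take $l=m+1$ and $a=\sum_je_{j,j+1}\otimes a_j$, where the $a_j$ are matrix units. The corner block of the $m$th term gives any prescribed moment of degree $m+1$, plus moments of degrees between $2$ and $m$. By induction, all moments are linear expressions in the Taylor coefficients. Now use (2.5), Vitali's theorem and Cauchy's formula. ∎

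In particular, $x_n\Rightarrow x$ if and only if $G_{x_n}\to G_x$.

The next formula is due to Belinschi and Bercovici [2] in the scalar case. The Appendix verifies it in our setting, together with the relation $(x^{\boxplus s})^{\boxplus t}\sim x^{\boxplus st}$.

**Proposition 2.3.** *Put $\omega_s(b)=b/s+(1-1/s)F_{x^{\boxplus s}}(b)$ for $b\in\mathbb H_l$. Then*
$$F_{x^{\boxplus s}}(b)=F_x(\omega_s(b)),\qquad \omega_s(b)=b+(s-1)h_x(\omega_s(b)). \tag{2.7}$$

### The half-space

Let $d=l=1$. Identify $w=(\zeta,v)\in\mathbb C\times\mathbb R=\mathbb R^3$ with $\begin{pmatrix}iv&\zeta\\\bar\zeta&iv\end{pmatrix}$, which is $|w|$ times a unitary. Then $\mathbb U\subset\mathbb H_1$. With $Q=|x-\zeta|^2+v^2$,
$$G_x(w)^*=\big(\varphi((\zeta-x)Q^{-1}),\ v\varphi(Q^{-1})\big)\in\mathbb R^3 .$$
Thus $F_x=G_x^*/|G_x|^2$ and $\omega_s$ map $\mathbb U$ into itself.

If $\varphi(\log^+|x|)<\infty$, then $G_x^*$ is the gradient of $L_x=\frac12\varphi(\log Q)$, and $\frac1{2\pi}\Delta L_x(\cdot,v)$ is a probability measure [15]. For general $x$, truncation shows that $G_x^*$ still has a primitive $L_x$ on $\mathbb U$, which we call a *potential*. It also shows that $\frac1{2\pi}\Delta L_x(\cdot,v)$ is a positive measure of mass at most $1$.

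The inversion $w=\iota(g)=g/|g|^2$ has the symmetric differential $\delta\mapsto-w\delta^*w$. Consequently
$$-J_x(\iota(g))=\nabla_g\big[L_x(\iota(g))+\log|g|\big]. \tag{2.8}$$
A related gradient structure appears in [9]. In particular, $J_x$ takes values in $\mathbb R^3$, and (2.2) gives $-\operatorname{Im}J_x(w)=vK_x(w)$.

Both $\|F_x\rho_w-1\|_2^2$ and $\|\rho_wF_x-1\|_2^2$ equal $|F_x|^2\varphi(Q^{-1})-1=\operatorname{Im}h_x(w)/v$. So (2.3) and the Cauchy–Schwarz inequality give an analogue of an estimate of Biane [7]:
$$|h_x(w)-h_x(w')|\le\Big(\frac{\operatorname{Im}h_x(w)}{\operatorname{Im}w}\cdot\frac{\operatorname{Im}h_x(w')}{\operatorname{Im}w'}\Big)^{1/2}|w-w'|. \tag{2.9}$$
This inequality passes to positive multiples and to limits. If $H$ satisfies it and $b\in\mathbb U$, then *the equation $w=b+H(w)$ has at most one solution in $\mathbb U$*, because every solution has $\operatorname{Im}H(w)<\operatorname{Im}w$.

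## 3 Proofs of Main Results

### Proof of Theorem 1.4

By Lemma 2.2 and (2.6), $\Lambda$ exists if and only if $s_nh_{x_n}$ converges. The limit $H$ and $\Lambda$ determine each other. In that case
$$s_nk_{x_n}(v)\to k(v):=\operatorname{tr}\operatorname{Im}H(iv)/v.$$
The inequalities
$$\tfrac12\mathbf 1_{|\lambda|>v}\le\frac{\lambda^2}{v^2+\lambda^2}\le\mathbf 1_{|\lambda|>R}+\frac{1+R^2}{v^2}\cdot\frac{\lambda^2}{1+\lambda^2}$$
show that (1.2) is then equivalent to $k(v)\to0$ as $v\to\infty$. We call such a limit $H$, with $k(v)\to0$, an *exponent*. Put $y_n=x_n^{\boxplus s_n}$, and let $\omega_n$ be the function in (2.7).

**Step 1: the limit equation.** Suppose that a tuple $y$ and a holomorphic $H$ satisfy, on every $\mathbb H_l$,
$$F_y(b)=b+H(F_y(b)). \tag{3.1}$$
As $v\to\infty$, the map $F_{y/v}(b)=F_y(vb)/v$ converges to the identity. For large $v$ it therefore has a holomorphic right inverse on the ball $\|w-i\|<1/2$, and this inverse also converges to the identity. By (3.1), the inverse is $w-H(vw)/v$. Hence $H(iv)=o(v)$. By the identity theorem, $H$ and the law of $y$ determine each other.

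**Step 2: necessity.** Let $y_n\Rightarrow y$. Then $\omega_n\to F_y$, and $(s_n-1)h_{x_n}(\omega_n(i))=\omega_n(i)-i$ is bounded. By (2.5) and (2.6), the sequence $s_nh_{x_n}$ is locally bounded. Each of its limit points satisfies (3.1). By Step 1 there is only one limit point, and it is an exponent.

**Step 3: sufficiency.** Let $s_nh_{x_n}$ converge to an exponent $H$. We first prove that $(y_n)$ is tight, and for this we may assume $d=1$. By (2.9), $|\frac{d}{dv}H(iv)|\le k(v)$, so $H(iv)=o(v)$. Given $0<\varepsilon<1/2$, choose $v$ with $|H(iv)|<\varepsilon v$, and put $b_n=iv-(s_n-1)h_{x_n}(iv)$.

For large $n$ we have $b_n\in\mathbb U$, and uniqueness of solutions gives $\omega_n(b_n)=iv$. Thus $G_{y_n}(b_n)=G_{x_n}(iv)\to(iv)^{-1}$. Since $|G_{y_n}(b_n)-G_{y_n}(iv)|\le2\varepsilon/v$, we obtain $\limsup k_{y_n}(v)\le2\varepsilon$. This proves tightness. Every limit point of $(y_n)$ satisfies (3.1), so the sequence converges by Step 1.

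If $y$ has exponent $H$, then (2.7) and (3.1) show that
$$y^{\boxplus t}\text{ has exponent }tH,\qquad ay+\xi\text{ has exponent }aH(\cdot/a)-\boldsymbol\xi. \tag{3.2}$$
Positive multiples of exponents are exponents, so $y$ is infinitely divisible. Conversely, an infinitely divisible law is the law of $x_n^{\boxplus n}$ for suitable $x_n$. By (3.2), translating $y$ changes only the values $\Lambda(c_j)$ and $\Lambda(c_j^*)$.

**Step 4: the representation.** The functional $\Lambda$ is Hermitian, tracial and positive. Let $\mathcal H$ be the Hilbert space obtained from $\mathcal P$ with $\langle f,g\rangle=\Lambda(g^*f)$. Left and right multiplications are bounded, since the coordinates are contractions. Let $\mathcal P^m$ be the span of the monomials of degree at least $m$, and let $e$ be the projection onto the closure of $\mathcal P^2$.

Both multiplications vanish on $(1-e)\mathcal H$ and are non-degenerate on $e\mathcal H$. Hence the image of $\mathcal P^2$ is a Hilbert algebra in $e\mathcal H$. Let $\pi$ be left multiplication on $e\mathcal H$, and let $\tau$ be the natural trace on $N=\pi(\mathcal P)''$ [11, Part I, Chapters 5–6]. For $f\in\mathcal P$, the vector $ef$ is bounded and its associated operator is $\pi(f)$. Therefore
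$$\Lambda(g^*f)=\tau(\pi(g)^*\pi(f))+\langle(1-e)f,(1-e)g\rangle .$$

The identities $p=p^2+cc^*$ and $q=q^2+c^*c$ show that each element of $\mathcal P_0$ agrees on random variables with an element of $\mathcal P^2$. So $1-e$ annihilates $\mathcal P_0$. The Gram matrix of the vectors $(1-e)\operatorname{Re}c_j$ and $(1-e)\operatorname{Im}c_j$ is real, because $\Lambda$ and $\tau$ are traces. Take it as the covariance of $S$.

By (1.2), $\tau(\pi(q_j)^m)=\Lambda(q_j^m)\to0$ as $m\to\infty$, and likewise for $p_j$. Lemma 2.1 now gives $\pi(f)=f(T)$. Also $\tau(q(T_j))<\infty$, since $q=q^2+c^*c$. This proves (1.3).

For uniqueness, note that (1.3) gives $\Lambda(f)=\tau(f(T))$ on $\mathcal P^3$. If $T$ is generating, then $\mathcal P^2(T)$ is dense in $L^2(N,\tau)$, because its closure is a sub-bimodule with full central support. So $(N,\tau,T)$ is isomorphic to the triple just constructed. The covariance of $S$ is then determined as well.

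**Step 5: existence.** Given $(\xi,S,T)$, put $T_j^{(n)}=T_j\mathbf 1_{|T_j|>1/n}$. Choose a projection $e_n$ of finite trace that dominates the left and right supports of these operators. Put $\xi^{(n)}=\xi-\tau(c(T^{(n)}))$ and
$$x_n=T^{(n)}\oplus\big(s_n^{-1/2}S+s_n^{-1}\xi^{(n)}\big).$$
The first summand lives in $e_nNe_n$, with trace $\tau/s_n$, and the second carries the remaining mass. For $f\in\mathcal P_0$ we have $f(T^{(n)})\to f(T)$ in $L^1(\tau)$. If $s_n$ grows fast enough, (1.2) and (1.3) follow. ∎

The same construction, applied to $ax_n$, shows that multiplying $y$ by $a$ replaces $(S,T)$ by $(aS,aT)$. Taking direct sums shows that the exponents form a convex cone. Comparing Taylor coefficients at $i$, we find that the exponent of $Z(T)$ is
$$H_T(w)=(\mathrm{id}\otimes\tau)\big[\mathbf T(1+\mathbf T^2)^{-1}-\mathbf T(w-\mathbf T)^{-1}w\big]. \tag{3.3}$$
The expression in brackets is integrable by the operator identity behind (2.2). For a general exponent,
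$$k(v)=\frac1d\sum_j\Big(v^{-2}\varphi(S_j^*S_j)+\tau(q(T_j/v))\Big). \tag{3.4}$$
For a non-scalar law, $k$ is continuous and strictly decreasing to $0$.

### Proof of Theorem 1.1

Write $y_s=x_s^{\boxplus s}$, where $x_s=x/a_s-\xi_s$ and $\xi_s=m_s/(sa_s)$. Then
$$h_{x_s}(w)=h_{x/a_s}(w+\boldsymbol\xi_s)+\boldsymbol\xi_s. \tag{3.5}$$
Put $\hat k_x(v)=\operatorname{tr}\operatorname{Im}h_x(iv)/v$. The function $\lambda\mapsto\operatorname{tr}h_x(\lambda1)$ has non-negative imaginary part on the upper half-plane. By its Nevanlinna representation, $\hat k_x$ is non-increasing and $v^2\hat k_x(v)$ is non-decreasing. The same monotonicity holds for $k_x$.

**Lemma 3.1.** *Let $H$ be the exponent of a non-scalar law. Suppose that $sh_{x_s}\to H$ on $\mathcal W$, where $\mathcal W$ is either the union of the $\mathbb H_l$ or, for $d=1$, the half-space $\mathbb U$. Then $a_s\to\infty$ and $s(h_{x/a_s}+\boldsymbol\xi_s)\to H$ on $\mathcal W$. There is $\alpha\in(0,2]$ such that $k(v)=k(1)v^{-\alpha}$ and, for each $t\ge1$,*
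$$tH-t^{1/\alpha}H(t^{-1/\alpha}\,\cdot)\ \text{ equals, on }\mathcal W,\text{ the Hermitization of a scalar tuple}. \tag{3.6}$$
*If $\alpha=2$, then $T=0$. If $\alpha<2$, then $S=0$.*

*Proof.* Since $h_{x_s}(i)\to0$, we have $x_s\to0$ in measure. The tuple $x$ is not scalar, so (2.1) gives $a_s\to\infty$, and then $\xi_s\to0$. The first assertion follows from (3.5). In particular, $s\hat k_x(a_sv)\to k(v)$.

Fix $t\ge1$. Then $s\hat k_x(a_{ts})\to k(1)/t$. By monotonicity, $a_{ts}/a_s\to a$, where $k(a)=k(1)/t$. Comparing the limits along $s$ and $ts$ gives (3.6), with $a$ in place of $t^{1/\alpha}$. Taking imaginary parts gives $k(av)k(1)=k(a)k(v)$ for all $a\ge1$ and $v>0$. Hence $k(v)=k(1)v^{-\alpha}$ with $\alpha>0$, and $a=t^{1/\alpha}$.

By (3.4), $v^2k(v)$ is non-decreasing, and it is constant only if $T=0$. It tends to $0$ as $v\to0$ only if $S=0$. ∎

**Lemma 3.2.** *Let $0<\alpha<2$ and $C_0>0$. Suppose that $sk_x(a_sv)$ or $s\hat k_x(a_sv)$ converges to $C_0v^{-\alpha}$ for all $v>0$. Then:*

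(i) *$s(h_{x/a_s}+J_{x/a_s})\to0$.*

(ii) *If $\xi_s=\varphi(c(x/a_s))$, then every sequence $s\to\infty$ has a subsequence along which $s(\boldsymbol\xi_s-J_{x/a_s})$ and $sh_{x_s}$ converge to the same exponent $H$, and $\operatorname{Re}H(i)=0$.*

*Proof.* The hypothesis forces $a_s\to\infty$. By (2.5) and (2.6), $h_{x/a}+J_{x/a}=O(\|r(x/a)\|_1^2)$ as $a\to\infty$. In particular, $\hat k_x(a)=O(k_x(a))$. If $a^2k_x(a)$ were bounded, the function in the hypothesis would be asymptotic to a positive multiple of $a^{-2}$, contradicting $\alpha<2$. So $a^2k_x(a)\to\infty$. For every $R$,
$$\|r(x/a)\|_1\le R/a+\big[(\operatorname{tr}\otimes\varphi)(|\mathbf x|>R)\big]^{1/2}k_x(a)^{1/2}.$$
Hence $h_{x/a}+J_{x/a}=o(k_x(a))$. It follows that $\hat k_x(a)/k_x(a)\to1$, and (i) holds.

In (ii), the family $s(\boldsymbol\xi_s-J_{x/a_s})$ is locally bounded by (2.5), and $\xi_s\to0$. Apply Montel's theorem, (i) and (3.5). Every limit has $k(v)=C_0v^{-\alpha}$, so it is an exponent. ∎

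Under these hypotheses $a_s$ is asymptotic to the solution $a_s'$ of $sk_x(a_s')=C_0$, which runs through all large real numbers. We may replace $a_s$ by $a_s'$ when convenient.

*Proof of (A) and of uniqueness in (B).* A stable tuple is a limit of (1.1) with $x=y$. Conversely, a non-scalar limit is stable by Lemma 3.1 and (3.2). Non-zero elliptic tuples are stable. If $0\neq T\in L^\alpha(M)^d$, then for $f\in\mathcal P_0$
$$\tau(f(t^{1/\alpha}T))=\tau\big(\theta_{-\log t}(f(T))\big)=t\,\tau(f(T)),$$
so $Z(T)$ is stable.

Now let $y$ be stable. If $\alpha=2$ in Lemma 3.1, then $y$ is a translate of an elliptic tuple. Otherwise $y$ is a translate of $Z(T)$ for a generating Lévy tuple. By uniqueness in Theorem 1.4, $(N,t\tau,T)\cong(N,\tau,t^{1/\alpha}T)$ for $t\ge1$. These isomorphisms and their inverses give automorphisms $\theta_u$, $u\in\mathbb R$, with
$$\theta_u(T)=e^{-u/\alpha}T,\qquad \tau\circ\theta_u=e^{-u}\tau .$$
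They form a group because $T$ generates. The group is continuous because $u\mapsto f(e^{-u/\alpha}T)$ is continuous in $L^2(\tau)$.

Put $M=N^\theta$ and $B=\big(\sum_j(T_j^*T_j+T_jT_j^*)\big)^{\alpha/2}$. The operator $B$ is injective because $T$ generates, and $\theta_u(B^{it})=e^{-iut}B^{it}$. By Landstad's theorem [20], $N$ is the crossed product of $M$ by $\operatorname{Ad}B^{it}$, with dual action $\theta$. The weight $\tau(B\,\cdot)$ is $\theta$-invariant, so it is the dual of a weight on $M$ [13]. The modular group of that weight is the restriction of $\operatorname{Ad}B^{it}$. Thus $(N,\tau,\theta)$ is the core of $M$, and $T\in L^\alpha(M)^d$.

The law determines $(N,\tau,T)$ by Theorem 1.4. Hence it determines $\alpha$, then $\theta$, and then $M$.

*Proof of the last assertion in (B).* A properly infinite $M$ with separable predual is isomorphic to $M_3(M)$, and it has a single generator $a$ [25]. Let $B\in L^\alpha(M)$ be the $1/\alpha$-th power of the density of a faithful normal state, and put
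$$T=\begin{pmatrix}0&B&aB\\0&0&B\\0&0&0\end{pmatrix}\in L^\alpha(M_3(M)).$$
Its left and right supports are $e_{11}+e_{22}$ and $e_{22}+e_{33}$. So the algebra that it generates contains each $e_{jj}$. Polar decomposition of the two entries $B$ yields all matrix units and the operators $B^{it}$. The entry $aB$ then yields $a$. These elements generate the core.

*Proof of (C).* If $y_s\Rightarrow Z(T)$, then Theorem 1.4 and Lemmas 3.1 and 3.2(i) give $s(\boldsymbol\xi_s-J_{x/a_s})\to H_T$. Subtract the real part at $i$ and apply Lemma 2.2.

Conversely, the condition in (C) says that $s(\boldsymbol\xi_s-J_{x/a_s})\to H_T$ for $\xi_s=\varphi(c(x/a_s))$. Lemma 3.2(ii) gives $sh_{x_s}\to H_T$, and Theorem 1.4 applies. ∎

### Brown measures of compressions

From now on $d=1$. Call $y$ *regular* if $|b-b'|\le4|F_y(b)-F_y(b')|$ on $\mathbb U$. This property is preserved by translations, dilations and limits in law.

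**Proposition 3.3.** *For $s\ge3$, every $x^{\boxplus s}$ is regular. If $y$ is regular, then $L_y(\cdot,v)$ converges in $L^1_{\rm loc}$ to a function $U_y$ as $v\downarrow0$, and $\mu_y=\frac1{2\pi}\Delta U_y$ is a probability measure. If the $y_n$ are regular and $y_n\Rightarrow y$, then $\mu_{y_n}\to\mu_y$ weakly.*

When $\varphi(\log^+|y|)<\infty$, this is the Brown measure of [15], by monotone convergence.

*Proof.* By (2.7), $(s-1)\operatorname{Im}h_x(\omega)<\operatorname{Im}\omega$ on the range of $\omega_s$. By (2.9), $(s-1)h_x$ is $1$-Lipschitz there. For $\omega=\omega_s(b)$ and $\omega'=\omega_s(b')$, this gives
$$|b-b'|\le2|\omega-\omega'|,\qquad |F_x(\omega)-F_x(\omega')|\ge\tfrac12|\omega-\omega'|.$$
So $x^{\boxplus s}$ is regular.

Let $y$ be regular. A sequence minimizing $|F_y|$ is bounded, so it has a cluster point $b_0\in\overline{\mathbb U}$. Then $|b-b_0|\le4(|F_y(b)|+\inf|F_y|)$, and hence
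$$|\nabla L_y(b)|=|G_y(b)|\le\frac8{|b-b_0|}. \tag{3.7}$$
Thus $U_y$ exists, and for every disc $\mathbb D$ of radius $R$,
$$\int_{\mathbb D}|L_y(z,v)-U_y(z)|\,d^2z\le16\pi Rv. \tag{3.8}$$

Suppose that $y_n\Rightarrow y$, and normalize the potentials to vanish at $i$. They converge locally uniformly on $\mathbb U$. By (3.8), $U_{y_n}\to U_y$ in $L^1_{\rm loc}$, so $\mu_{y_n}\to\mu_y$ vaguely. All these measures have mass at most $1$. Applying this conclusion to $y/n\Rightarrow0$ shows that $\mu_y$ has mass $1$. The convergence is therefore weak. ∎

**Lemma 3.4.** *Let $s>1$, $b\in\mathbb U$ and $F=F_{x^{\boxplus s}}(b)$. There is $\zeta$ with $|\zeta|\le|b|+|F|$ and*
$$\varphi(|x-\zeta|>2|F|)\le\frac4{s-1}.$$

*Proof.* Write $\omega=\omega_s(b)=(\zeta,v)$. Let $e$ be the spectral projection of $|\mathbf x-\boldsymbol\zeta|$ for $(2|F|,\infty)$. Then $\|F\rho_\omega e\|\le1/2$, so
$$\tfrac14\|e\|_2^2\le\|F\rho_\omega-1\|_2^2=\operatorname{Im}h_x(\omega)/v\le1/(s-1).\qquad\blacksquare$$

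By (2.1), if $x$ is not scalar, then $|G_{x^{\boxplus s}}|\le2/\delta$ on $\mathbb U$ for all $s>1+4/\delta$. In particular, $\mu_{x^{\boxplus s}}$ has a Lipschitz potential for large $s$, and so it has no atoms.

### Proof of Theorem 1.5

The condition on $|x-\zeta|$ says that $\partial_vL_x=\partial_vL_{\tilde x}$. Since $|G|\le1/v$, this is equivalent to $G_x=G_{\tilde x}$ on $\mathbb U$. If it holds, then uniqueness of solutions in (2.7) shows that the compressions have the same Cauchy transforms on $\mathbb U$. Hence they have the same Brown measures.

Conversely, suppose that the Brown measures agree for $s\ge s_0\geq3$. By the remark after Lemma 3.4, if one variable is scalar then so is the other, and they are equal. So assume that neither is scalar. Increase $s_0$ so that the Cauchy transforms of all these compressions are uniformly bounded on $\mathbb U$.

**Step 1: a differential equation.** By (2.9) and the implicit function theorem, $\omega=\omega_s(sb)$ is smooth in $(s,b)$. Define
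$$u(s,b)=L_x(\omega)-(1-1/s)\log|\omega-b| .$$
Since $\omega-b=(1-1/s)F_x(\omega)$, the right side is stationary in $\omega$. Therefore
$$\nabla_bu=G_{x^{\boxplus s}}(sb)^*,\qquad s^2\partial_su=\log|\nabla_bu|-\log(1-1/s).$$
In particular, $b\mapsto su(s,b/s)$ is a potential of $x^{\boxplus s}$. Define $\tilde u$ from $\tilde x$, and put $D=u-\tilde u$. Then
$$s^2\partial_sD=\log\frac{|\nabla_bu|}{|\nabla_b\tilde u|}. \tag{3.9}$$

**Step 2: boundary values.** The function $D$ is uniformly Lipschitz in $b$, so it extends continuously to $[s_0,\infty)\times\overline{\mathbb U}$. Its restriction to the boundary plane is harmonic, because the Brown measures agree. By (3.7), the gradient of this restriction vanishes at infinity. So the restriction is a constant $D_0(s)$.

Let $s$ range over a compact interval. The corresponding compressions form a tight family. Hence their points $b_0$ stay bounded, and $R\,G_{x^{\boxplus s}}(Rb)\to b^{-1}$ as $R\to\infty$, uniformly in $s$ and locally uniformly in $b\in\mathbb U$. The same holds for $\tilde x$.

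Integrate $\nabla_bD$ from the boundary along a meridian of a large hemisphere. Formula (3.7) controls the part of the meridian near the boundary. We obtain $D(s,b)\to D_0(s)$ as $|b|\to\infty$, locally uniformly in $s$.

Now integrate (3.9) in $s$ at $b=iR$, and let $R\to\infty$. This shows that $D_0$ does not depend on $s$. After adding a constant to $L_{\tilde x}$, we may assume $D_0=0$.

**Step 3: a uniform bound.** For regular $y$, the bound $|G_y|\le1/v$ and (3.8) show that $L_y(z,v)$ differs by at most $17$ from the mean of $U_y$ over the disc with center $z$ and radius $v$. Our two potentials have the same boundary values. Hence $|D(s,b)|\le34/s$.

**Step 4: the maximum principle.** The function $m(s)=\max_{b\in\overline{\mathbb U}}D(s,b)$ is continuous and non-negative. Suppose that $m(s)>0$. For parameters near $s$, all maximizers lie in one compact subset of $\mathbb U$. At a maximizer $\nabla_bD=0$, so $\partial_sD=0$ by (3.9). Consequently
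$$|m(s')-m(s'')|\le C|s'-s''|^2$$
for $s',s''$ near $s$. Thus $m$ is locally constant wherever it is positive, and by continuity it is a positive constant on $[s_0,\infty)$. This contradicts Step 3. So $D\le0$, and by symmetry $D=0$.

The two compressions therefore have the same $F$ and the same $\omega_s$ on $\mathbb U$. By (2.7), $F_x=F_{\tilde x}$ on the open set $\omega_s(\mathbb U)$. By real analyticity they agree on $\mathbb U$. ∎

### Proof of Theorem 1.2

For an exponent $H$, put $K^H(w)=\operatorname{Im}H(w)/\operatorname{Im}w$ on $\mathbb U$. Then $K^H(iv)=k(v)$ and $K^{H_T}=K_T$.

If $y$ has exponent $H$, then the family $(\mu_{y^{\boxplus t}})_{t\ge1}$ and the restriction $H|_{\mathbb U}$ determine each other. Indeed, $H|_{\mathbb U}$ determines the solution of $w=b+tH(w)$. Conversely, Theorem 1.5 recovers $F_y|_{\mathbb U}$. The range of this map is open by regularity, and (3.1) gives $H$ on it.

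**Lemma 3.5.** *Let $H$ be an exponent with $k(v)=C_0v^{-\alpha}$, where $C_0>0$ and $0<\alpha<2$.*

(i) *If $\tilde H$ is an exponent with $K^{\tilde H}=K^H$, then $H-\tilde H$ is constant on $\mathbb U$.*

(ii) *If $K^H$ is homogeneous of degree $-\alpha$, then $K^H=K_T$ for some $M$ and some $T\in L^\alpha(M)$.*

*Proof.* (i) By (2.8), $(H-\tilde H)\circ\iota$ is a gradient field on $\mathbb U$. Its vertical component vanishes, so the field does not depend on the vertical coordinate. Let $w_j=\iota(\zeta_j,\gamma)$ for $j=1,2$. Then $|w_1-w_2|\le|\zeta_1-\zeta_2|\gamma^{-2}$. For large $\gamma$, (2.4) gives $K^H(w_j)\le Ck(1/\gamma)$. By (2.9),
$$|H(w_1)-H(w_2)|=O(\gamma^{\alpha-2}),$$
and the same holds for $\tilde H$. Let $\gamma\to\infty$.

(ii) Let $\mathcal C$ be the set of exponents $\tilde H$ with $K^{\tilde H}=K^H$ and $\operatorname{Re}\tilde H(i)=0$. It is non-empty and convex, and it is locally bounded by (2.5). It is closed: a limit of its members is a limit of functions $s_nh_{x_n}$ by a diagonal argument, and it has the same $k$. So $\mathcal C$ is compact.

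For $a>0$, send $\tilde H$ to $a^{1-\alpha}\tilde H(\cdot/a)$ and subtract the real part at $i$. These maps are continuous and affine, they commute, and they preserve $\mathcal C$ by homogeneity. The Markov–Kakutani theorem gives a common fixed point. By (3.2), it is the exponent of a stable law of index $\alpha$. Apply Theorem 1.1(A). ∎

*Proof of (A).* By Theorem 1.4 and (3.2), $y_s^{\boxplus t}\sim x_s^{\boxplus st}\Rightarrow y^{\boxplus t}$. Apply Proposition 3.3. The same argument works along subsequences.

*Proof of (B).* We first prove tightness. Fix $t\ge3$. There is $R$ such that $\mu_{y_s^{\boxplus t}}(|z|\le R)>1/2$ for all large $s$. For small $v$, the measure $\frac1{2\pi}\Delta L_{y_s^{\boxplus t}}(\cdot,v)$ gives mass greater than $1/2$ to the disc of radius $2R$. By the divergence theorem, there is $b$ with $|b|\le3R$ and $|F_{y_s^{\boxplus t}}(b)|\le4R$. Lemma 3.4 yields
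$$\varphi(|y_s|>15R)\le4/(t-1).$$
Since $t$ is arbitrary, $(y_s)$ is tight along every sequence $s\to\infty$.

By (A), all limit points $y$ have the same family of Brown measures. So they are non-scalar, and their exponents agree on $\mathbb U$. Let $H$ be one of these exponents. Then $sh_{x_s}\to H$ on $\mathbb U$, and Lemma 3.1 applies.

If $\alpha=2$, then $y$ is a translate of an elliptic variable, and we are done. If $\alpha<2$, then $K^H$ is homogeneous by (3.6). Lemma 3.5 provides $T\in L^\alpha(M)$ such that $H-H_T$ is constant on $\mathbb U$, with zero vertical component. A translate of $Z(T)$ therefore has the same family of Brown measures as $y$.

*Proof of (C).* Suppose that $y_s$ converges to $Z(T)$ in the Brown sense. The proof of (B) gives $sh_{x_s}\to H_T$ on $\mathbb U$. By Lemmas 3.1 and 3.2(i), $-s\operatorname{Im}J_{x/a_s}\to\operatorname{Im}H_T$ there. This says that $sK_x(a_sw)\to K_T(w)$.

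Conversely, assume this convergence, and center as in Lemma 3.2(ii). Every limiting exponent has $K^H=K_T$ and $\operatorname{Re}H(i)=0$. By Lemma 3.5(i), $H=H_T$ on $\mathbb U$. Part (A), applied along subsequences, gives convergence to $Z(T)$ in the Brown sense.

For the last assertion, necessity follows by replacing $a_s$ with $a_s'$ and using (2.4). For sufficiency, choose $a_s$ with $sk_x(a_s)=1$. Then $sK_x(a_sw)$ converges to a function that is homogeneous of degree $-\alpha$. By Lemma 3.2(ii), this function is $K^H$ for an exponent $H$. By Lemma 3.5(ii), it is $K_T$ for some $T\in L^\alpha(M)$. ∎

### Properties of stable Brown measures

*Proof of Corollary 1.3.* The law of an $R$-diagonal variable is determined by that of its modulus, and compressions preserve $R$-diagonality. So [17] gives $z_\beta\sim(s^{-1/\alpha}z_\beta)^{\boxplus s}$. The exponent of $z_\beta$ has $k(v)=C_0v^{-\alpha}$ for some $C_0>0$, and $\Lambda(c)=0$. Since $z_\beta z_\beta^*$ and $z_\beta^*z_\beta$ are free, it also has $\Lambda(pq)=0$.

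These three properties characterize the exponent. Indeed, the first forces $S=0$ and determines the distribution of $|T|$. The third says that the left and right supports of $T$ are orthogonal, so that $T\cong e_{12}\otimes|T|$.

All three properties can be read from $H|_{\mathbb U}$. For the third, (2.2) gives $\partial_\zeta H_{12}(i)=\Lambda(pq)$. Hence, under (b), every limit point of the tight family $(y_s)$ has the law of $z_\beta$. With Theorem 1.2(A), this proves that (a) and (b) are equivalent.

By Theorem 1.1(C), Lemma 3.2(ii) and the characterization above, (a) holds if and only if, for some $(a_s)$,
$$sk_x(a_sv)\to C_0v^{-\alpha},\qquad s\varphi\big(p(x/a_s)q(x/a_s)\big)\to0 .$$
We may take $a_s=a_s'$. The conditions then say that $k_x$ is regularly varying of index $-\alpha$ and that $\varphi(p(x/R)q(x/R))=o(k_x(R))$. Finally,
$$k_x(R)=\int_0^\infty\frac{R^2}{(R^2+u)^2}\,\varphi(|x|^2>u)\,du .$$
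By Karamata's theorem for Stieltjes transforms and the monotone density theorem [8, §1.7], $k_x$ is regularly varying of index $-\alpha$ exactly when the tail of $|x|$ is. In that case their ratio has a finite positive limit. This gives (c). ∎

For a semifinite algebra $(M,\operatorname{Tr})$, the core is $M\otimes L^\infty((0,\infty),\alpha\lambda^{-\alpha-1}d\lambda)$. The elements of $L^\alpha(M)$ are the operators $A\otimes\lambda$ with $\operatorname{Tr}|A|^\alpha<\infty$. Thus the $R$-diagonal stable laws of index $\alpha<2$ correspond to the multiples of $A=e_{12}\in M_2(\mathbb C)$.

If $M$ is abelian, then $T$ is normal and its distribution is a classical stable Lévy measure $\nu$ on $\mathbb C$. As $v\to0$,
$$\frac{K_T(\zeta,v)\,d^2\zeta}{2\pi\log(1/v)}\to|\zeta|^2\nu(d\zeta)\quad\text{vaguely}.$$
So different $\nu$ give different families of Brown measures. Since $\tau(p(T)q(T))>0$, none of these families is that of an $R$-diagonal stable variable, even when $\nu$ is rotation-invariant.

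#### Example: stable Brown measures on a strip

Let $\alpha=1$, $0<\kappa<1$ and $\varrho=1-\kappa^2$. Take
$$A=\frac1\pi\begin{pmatrix}\kappa&2\sqrt\varrho\\0&-\kappa\end{pmatrix}.$$

**Proposition 3.6.** *The Brown measure of $Z(A\otimes\lambda)$ is carried by the strip $|z_2|\le\varrho/\kappa$, where $z=z_1+iz_2$. Its density there is*
$$\frac{1+\varrho+\kappa^2(z_1^2-z_2^2/\varrho)}{2\pi\varrho\,(1+z_1^2+z_2^2/\varrho)^2}.$$

*Proof.* Since $A$ is unitarily equivalent to $-A$, we have $\operatorname{Tr}c(\lambda A)=0$. By (2.8) and (3.3), $H_T\circ\iota=\nabla\Psi$, where, for $w=(\zeta,v)=\iota(g)$,
$$\Psi(g)=\frac12\int_0^\infty\log\det\frac{|\lambda A-\zeta|^2+v^2}{|w|^2}\,\frac{d\lambda}{\lambda^2}.$$
The determinant equals $1+B_1\lambda^2+B_2^2\lambda^4$, with
$$\pi^2B_1=2\kappa^2(g_2^2-g_1^2)+(4-2\kappa^2)g_3^2,\qquad \pi^2B_2=\kappa^2|g|^2 .$$
The integral is $\pi\sqrt{B_1+2B_2}$, so $\Psi(g)=(\kappa^2g_2^2+g_3^2)^{1/2}$.

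Put $n=(\kappa^2w_2^2+w_3^2)^{1/2}$. For $b=(z_1,z_2,\eta)$ and $w=F(b)$, equation (3.1) reads
$$z_1=w_1,\qquad z_2=(1-\kappa^2/n)w_2,\qquad \eta=(1-1/n)w_3 .$$
As $\eta\downarrow0$, we get $n\to\max(1,\kappa^2+\kappa|z_2|)$, and $\nabla U=(w_1,w_2)/|w|^2$ in the limit.

Inside the strip this is the gradient of $\frac12\log(1+z_1^2+z_2^2/\varrho)$. Outside, it is the gradient of the harmonic function $\log|z+i\kappa\operatorname{sgn}z_2|$. The two gradients agree on the boundary of the strip. Taking the divergence gives the density. ∎

As $\kappa\to0$, these measures tend to the spherical law $\mu_1$. As $\kappa\to1$, they tend to the Cauchy law on $\mathbb R$.

## Appendix: Proof of (2.7) for unbounded variables

Suppose first that $x$ is bounded. The joint $*$-cumulants of $x^{\boxplus s}$ are $s$ times those of $x$ [22, Theorem 14.10]. This gives $(x^{\boxplus s})^{\boxplus t}\sim x^{\boxplus st}$ and the interpretation as a free sum.

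Matrix-valued cumulants of $\mathbf x$ are linear in the scalar cumulants of its entries [21, Chapter 9]. So the matrix-valued $R$-transform of $x^{\boxplus s}$ is $sR_x$; compare [1]. Let $F=F_{x^{\boxplus s}}(b)$, with $b$ near $iv$ and $v$ large. Then $b=F+sR_x(F^{-1})$. Hence $\omega_s(b)=F+R_x(F^{-1})$, which means that $F_x(\omega_s(b))=F$. Since $\omega_s$ maps $\mathbb H_l$ into itself, this identity extends analytically to $\mathbb H_l$. The second formula in (2.7) is a rearrangement of the first.

For general $x$, the truncations $x_j\mathbf 1_{|x_j|\le n}$ belong to $W^*(x)$ and converge to $x_j$ in measure. Their compressions, iterated compressions and free sums converge in measure too. All the Cauchy transforms therefore converge locally uniformly, and the identities pass to the limit. ∎
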